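# PairBlock: Tight Client–Block Communication Bounds for Strongly Convex Federated Learning with Zero-Respecting Protocols

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated block coordinate methods transmit a model one block at a time. We ask how often each of $N$ clients has to exchange each of $B$ blocks when the losses are smooth and convex and the ridge parameter is $\mu$. Let $L_i$ be the smoothness of client $i$. Let $\ell_b$ be the smoothness of the averaged loss along block $b$, with clients allowed to sit at different points. Accelerated client sampling communicates at rate $\sqrt{L_i/(N\mu)}$, and accelerated block sampling at rate $\sqrt{\ell_b/\mu}$. We give a method, PairBlock, that with exact gradients attains the smaller of the two rates on every client–block pair at once, in both directions. It also keeps the accelerated numbers of rounds and local gradients. These counts are optimal up to a constant among zero-respecting protocols, which may use any local training and any overlap, provided that the rates are at least one and two clients share the largest $L_i$. A second lower bound for these protocols shows that the savings from sampling clients and sampling blocks do not multiply.

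## 1 Introduction

In federated learning (FL), clients train a common model by exchanging updates with a server (McMahan et al., 2017). For large models these exchanges are expensive, so several recent methods send only one block of the model at a time. ParaBlock (Wang, Cao and Chen, 2025) also transmits one block while training the next. Its authors prove an $O(1/\sqrt T)$ bound on the squared gradient of the active block for non-convex losses. They examine block schedules, partial participation and longer delays by experiment, and leave unequal bandwidths to future work.

Overlapping two activities saves at most a factor of two. Larger savings must come from deciding **which client sends which block, and how often**. Two answers are known for strongly convex problems. One can sample clients and have them exchange whole models, or sample blocks and have all clients exchange them. The first wastes messages on the easy blocks of a hard client, and the second on the easy clients of a hard block.

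We show that both kinds of waste can be removed together. The setting is smooth convex losses with a ridge term (Assumption 5.1), and all counts are expectations with exact gradients.

- We propose PairBlock. To reach relative accuracy $\epsilon$, client $i$ uploads and downloads block $b$
$$O\Big(\Big(1+\sqrt{\min\{L_i/N,\ \ell_b\}/\mu}\Big)\log\tfrac1\epsilon\Big)$$
times. The total can be smaller than both known answers by a factor of order $\min\{N,B\}$. The method needs no bound on data heterogeneity.
- We prove a lower bound for zero-respecting protocols, a class containing ParaBlock, under arbitrary prices for messages, gradients and rounds. It matches PairBlock when $L_i\ge N\mu$, $\ell_b\ge\mu$ and the largest $L_i$ occurs twice.
- We consider ill-conditioned problems in which every client is separately smooth along every block. Client sampling then saves a factor $\sqrt N$ in messages, and block sampling a factor $\sqrt B$. We prove that the best saving for zero-respecting protocols is of order $\sqrt{\max\{N,B\}}$, rather than $\sqrt{NB}$.

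We also derive an upper bound for weakly convex losses, without a matching lower bound. The paper contains no experiments.

## 2 Related Works

**Block methods and overlap in FL** FedBCGD (Liu et al., 2024) has each sampled client upload an assigned block but download the whole model. Its guarantees use a single smoothness constant. Delayed corrections that hide communication appear in Zhu et al. (2021), ParaBlock, its hierarchical extension (Wang and Tan, 2026) and LOSCAR-SGD (Maziane et al., 2026).

**Non-uniform sampling** Accelerated rates are known for sampling components (Lan and Zhou, 2018; Allen-Zhu, 2017; Wang and Zhang, 2024) and for sampling blocks (Allen-Zhu et al., 2016; Nesterov and Stich, 2017). Doubly stochastic methods sample both (Zhao et al., 2014; Konečný et al., 2017).

The closest work in aim is Safaryan et al. (2021), who choose a sampling probability for each client and coordinate. Their server must know every client's smoothness matrix, and their accelerated method broadcasts whole models in each round. Zhang and Jaillet (2025) update dual blocks at different rates in non-smooth problems. We know of no earlier method attaining the pairwise minimum.

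**Techniques we borrow** Our iteration builds on the primal–dual view of acceleration (Lan and Zhou, 2018) and on extrapolation (Chambolle and Pock, 2011). It uses the SAGA estimator (Defazio et al., 2014) and a pull toward a snapshot (Allen-Zhu, 2017; Alacaoglu and Malitsky, 2022). Charging an edge to its cheaper endpoint is an old device in graph algorithms (Chiba and Nishizeki, 1985). Our lower bounds use the chain of Nesterov (2004), split between machines as in Arjevani and Shamir (2015), and the zero-respecting notion of Carmon et al. (2020).

## 3 Preliminaries and Motivations

We minimize
$$F(\theta)=\frac1N\sum_{i=1}^N f_i(\theta)+\frac\mu2\|\theta\|^2,\qquad \theta=\big([\theta]_1,\dots,[\theta]_B\big)\in\mathbb R^d,$$
where $\mu>0$ and only client $i$ has access to $f_i$. All parties know the initial point $\theta_0$. Let $\theta_*$ be the minimizer and $\mathcal F=F(\theta_0)-F(\theta_*)$. A random point $\hat\theta$ is an *$\epsilon$-solution* if $\mu\,\mathbb E\|\hat\theta-\theta_*\|^2\le\epsilon\mathcal F$.

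Assumption 5.1 defines client constants $L_i$, block constants $\ell_b$ and an overall constant $L$. The corresponding rates are
$$r_i=1+\sqrt{\frac{L_i}{N\mu}},\qquad c_b=1+\sqrt{\frac{\ell_b}{\mu}},\qquad \omega=1+\sqrt{\frac L\mu}.$$

**Cost of a protocol** A message on the pair $(i,b)$ carries vectors of block $b$ between client $i$ and the server. Let $m_{ib}$ count the uploads on this pair, and let $n_i$ count the gradients evaluated by client $i$.

Say that an upload *follows* another if its sender has already received a download sent after the other upload arrived. The number of rounds $R$ is the length of the longest sequence of uploads, each following the previous one. This definition also covers pipelined and asynchronous protocols. For nonnegative prices, put
$$\mathrm{cost}=\sum_{i,b}w_{ib}m_{ib}+\sum_i w_in_i+\tau R .$$
The prices $w_{ib}$ can express unequal block sizes and bandwidths, and $\tau$ expresses latency.

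**Zero-respecting protocols** For the lower bounds, $\theta_0=0$ and each party holds a set of coordinates, initially empty. The rules are as follows.

1. Client $i$ may evaluate $\nabla f_i$ at a point supported on its set, and add the support of the result to its set.
2. A message on $(i,b)$ gives the receiver all coordinates of block $b$ that the sender held when sending it.
3. The output is supported on the server's set.

The schedule may be random, and may even depend on the instance. The class includes ParaBlock with any number of local SGD or AdamW steps and any staleness, top-$k$ sparsification, and PairBlock. It excludes sketches that mix coordinates and methods that give the server a client's Hessian.

**The obstacle** A hard block must be updated often, and each update depends on all clients. A hard client must be queried often, and each query depends on all blocks. To reach the rate $\min\{r_i,c_b\}$, we need an iteration in which a single message can exactly summarize many steps of the faster side.

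## 4 PairBlock: A method paced by the slower side of each pair

Set
$$h=\frac1{8\omega},\qquad p_i=\frac{r_i}{\omega},\qquad q_b=\frac{c_b}{\omega},\qquad M_p(z,\tilde z)=\Big(1-\frac{p+3h}4\Big)z+\frac{p-h}4\,\tilde z .$$
Let $G_i(v)$ denote a fresh stochastic gradient of $\phi_i:=f_i/(N\mu)$ at $v$. In each round, client $i$ is *active* with probability $p_i$ and block $b$ with probability $q_b$. All these coins are independent and come from shared randomness.

---

**Algorithm 1** PairBlock

Initialize $x^0=\tilde x^0=s^0=v_i^0=\tilde v_i^0=\theta_0$ and $y_i^0=G_i(\theta_0)$. For $t=0,\dots,T-1$:

*For each client $i$:*

1. $v_i^{t+1}=M_{p_i}(v_i^t,\tilde v_i^t)+hs^t$.
2. If $i$ is active, set $\tilde v_i^{t+1}=v_i^{t+1}$ and $y_i^{t+1}=G_i(v_i^{t+1})$. Otherwise keep $\tilde v_i$ and $y_i$.
3. $g_i^{t+1}=y_i^t+(y_i^{t+1}-y_i^t)/p_i$.

*For each block $b$:*

4. $[x^{t+1}]_b=M_{q_b}([x^t]_b,[\tilde x^t]_b)-h\sum_i[g_i^{t+1}]_b$.
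5. If $b$ is active, set $[\tilde x^{t+1}]_b=[x^{t+1}]_b$ and $[s^{t+1}]_b=[\tilde x^t]_b+[2x^{t+1}-x^t-\tilde x^t]_b/q_b$. Otherwise set $[\tilde x^{t+1}]_b=[s^{t+1}]_b=[\tilde x^t]_b$.

Output $\tilde x^T$.

---

As written, Algorithm 1 couples every client to every block in every round. However, Lines 1 and 4 are linear, and their results affect the signals $g_i$ and $[s]_b$ only when the client or block is active. This allows an exact implementation with few messages.

**Hosting the state of a pair** Split $[x^t]_b=\sum_i x_{ib}^t$ and $[\tilde x^t]_b=\sum_i\tilde x_{ib}^t$ into shares. Start from $x_{ib}^0=\tilde x_{ib}^0=[\theta_0]_b/N$ and put
$$x_{ib}^{t+1}=M_{q_b}(x_{ib}^t,\tilde x_{ib}^t)-h[g_i^{t+1}]_b .$$
Set $\tilde x_{ib}^{t+1}=x_{ib}^{t+1}$ if $b$ is active, and keep $\tilde x_{ib}$ otherwise. Summing over $i$ recovers the updates of $x$ and $\tilde x$.

The *pair state* $([v_i]_b,[\tilde v_i]_b,x_{ib},\tilde x_{ib})$ is driven only by the coins and the two signals $[s]_b$ and $[g_i]_b$. We store it on the faster side.

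| Case | Host | Traffic only when | Upload | Download |
|---|---|---|---|---|
| $r_i\le c_b$ | server | $i$ is active | $[y_i^{t+1}]_b$ | $[v_i^{t+1}]_b$ |
| $r_i>c_b$ | client $i$ | $b$ is active | $x_{ib}^t,\ x_{ib}^{t+1}$ | $[x^t]_b,\ [x^{t+1}]_b$ |

Each client also uploads $y_i^0$ at the start. By induction on $t$, every host knows both signals of its pair:

- An active client downloads the blocks of $v_i^{t+1}$ that it does not host, and returns the same blocks of its gradient. An inactive client's signal is its stored $y_i$.
- For an active block, the server collects the shares that it does not host and returns the sums, from which Line 5 is computed. An inactive block's signal is its stored $[\tilde x]_b$.

The returned sums travel with the downloads of the next round. Each round is therefore one download phase followed by one upload phase. Each message has at most two block vectors, and no pair has more downloads than uploads. Hence
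$$\mathbb E\,m_{ib}\le1+\frac T\omega\min\{r_i,c_b\},\qquad \mathbb E\,n_i=1+\frac T\omega r_i,\qquad R\le1+T. \tag{1}$$

**Discussion about memory** An active client computes a full gradient, and each host stores a constant number of block vectors per pair. PairBlock thus gives up the memory savings of training one block at a time.

## 5 Theoretical Analysis

We state the assumptions, then the upper bounds, then the lower bounds. Proofs are in Appendix A.

**Assumption 5.1 (Convexity and smoothness).** Each $f_i$ is convex and has an $L_i$-Lipschitz gradient. For all $v_1,\dots,v_N$, the function $\Phi(u)=\frac1N\sum_if_i(v_i+u)$ has an $L$-Lipschitz gradient, and $[\nabla\Phi]_b$ is $\ell_b$-Lipschitz in $[u]_b$. The constants are normalized so that
$$\max\Big\{\max_i\frac{L_i}N,\ \max_b\ell_b\Big\}\le L\le\min\Big\{\frac1N\sum_iL_i,\ \sum_b\ell_b\Big\}. \tag{2}$$

**Assumption 5.2 (Bounded variance).** Stochastic gradients of each $f_i$ use independent samples, are unbiased, and have variance at most $\sigma^2$.

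For quadratics, $\ell_b$ and $L$ are the usual constants of the averaged loss. In general they can be larger, because the points $v_i$ may differ. Appendix A.1 gives sufficient conditions and shows that (2) is no restriction.

**Theorem 5.3.** Under Assumptions 5.1 and 5.2, Algorithm 1 satisfies
$$\mathbb E\|\tilde x^T-\theta_*\|^2\le\frac{16\mathcal F}{\mu}\exp\Big(-\frac{T}{32\omega}\Big)+\frac{24\sigma^2}{N^2\mu^2}\sum_{i=1}^N\frac1{r_i}.$$

Let $Z_1$ be the sum of all prices, and define
$$Z=\sum_{i,b}w_{ib}\sqrt{\frac{\min\{L_i/N,\ell_b\}}{\mu}}+\sum_iw_i\sqrt{\frac{L_i}{N\mu}}+\tau\sqrt{\frac L\mu}.$$

**Corollary 5.4.** Let Assumption 5.1 hold with exact gradients. Let $\epsilon\in(0,1]$ and $\Lambda=\log(16/\epsilon)$. With $T=\lceil32\omega\Lambda\rceil$, PairBlock returns an $\epsilon$-solution, and for all $i$ and $b$,
$$\mathbb E\,m_{ib}\le33\min\{r_i,c_b\}\Lambda,\qquad \mathbb E\,n_i\le33r_i\Lambda,\qquad R\le33\omega\Lambda .$$
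In particular, $\mathbb E[\mathrm{cost}]\le33(Z+Z_1)\Lambda$ for all prices at once.

This follows from Theorem 5.3 and (1), since $\Lambda>2$.

**Remark 5.5.** Apart from the logarithm, the known message bounds are $B\sum_ir_i$ for client sampling and $N\sum_bc_b$ for block sampling. Ours is $\sum_{i,b}\min\{r_i,c_b\}$, which exceeds neither. Suppose two clients and one block have rate $NB$, and all other rates equal 2. Our sum is then at most $4NB$, while both others are at least $NB\min\{N,B\}$.

**Theorem 5.6.** Fix positive constants satisfying (2), with the largest $L_i$ attained by at least two clients. Fix any prices and any $\epsilon\in(0,1/2)$. In sufficiently large dimension there are quadratic losses satisfying Assumption 5.1 on which every zero-respecting protocol that returns an $\epsilon$-solution has
$$\mathbb E[\mathrm{cost}]\ge\frac{Z}{10}\log\frac1{2\epsilon}.$$

If the largest $L_i$ is unique, the theorem applies after lowering it to the second largest and lowering the other constants as needed for (2). Some such exception is necessary, since a lone client can solve its problem locally.

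**Remark 5.7.** Suppose also that $L_i\ge N\mu$ and $\ell_b\ge\mu$ for all $i,b$, and that $\epsilon\le1/4$. Then $Z_1\le Z$, so the optimal cost is $\Theta(Z\log(1/\epsilon))$. A single nonzero price shows that each count in Corollary 5.4 is optimal. Taking $w_i=0$ allows unlimited local training.

For a wall-clock reading, let computation be free and let all messages share one link. Suppose a block vector on $(i,b)$ occupies the link for time $w_{ib}$, and every message has latency $\tau$. Every protocol then takes at least half its cost, however it is pipelined, while PairBlock takes a constant multiple of its cost. In this model, overlap improves on PairBlock's worst-case time by at most a constant factor.

The instances behind Theorem 5.6 can concentrate a client's curvature inside one block. The next theorem forbids this.

**Theorem 5.8.** Let $N\ge2$. Consider convex differentiable losses with exact gradients, where each $[\nabla f_i]_b$ is $\ell$-Lipschitz in block $b$. Suppose that
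$$\bar\kappa:=\frac{\min\{N,B\}\,\ell}{N\mu}\ge1\qquad\text{and}\qquad 0<\epsilon\le10^{-5}.$$
PairBlock finds an $\epsilon$-solution with at most $66NB\sqrt{\bar\kappa}\log(16/\epsilon)$ expected uploads. In sufficiently large dimension there are quadratic losses in this class on which every zero-respecting protocol needs at least
$$\frac{NB\sqrt{\bar\kappa}}{480}\log\frac1{3\epsilon}$$
expected uploads, even if downloads and computation are free.

In this class, accelerated full gradients use order $NB\sqrt{B\ell/\mu}\log(1/\epsilon)$ uploads. The optimum is smaller by a factor of order $\sqrt{\max\{N,B\}}$, so only the larger of the two sampling gains is available.

**Corollary 5.9 (Weakly convex losses).** Let $f=\frac1N\sum_if_i$ and $\mathcal F=f(\theta_0)-\inf f<\infty$. Keep the Lipschitz conditions of Assumption 5.1, but assume only that each $f_i+\frac\rho2\|\cdot\|^2$ is convex for some $\rho>0$. With exact gradients and $0<\delta^2\le\rho\mathcal F$, repeated runs of PairBlock give a point with $\mathbb E\|\nabla f(\hat\theta)\|^2\le\delta^2$. The expected number of messages on $(i,b)$ is
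$$O\Big(\frac{\mathcal F}{\delta^2}\Big(\rho+\sqrt{\rho\min\{L_i/N,\ell_b\}}\Big)\log\Big(2+\frac L\rho\Big)\Big).$$

## 6 Conclusion

For smooth convex losses with a ridge term, a client and a block need to communicate only at the slower of their two rates. Under the conditions of Remark 5.7, no zero-respecting protocol improves on this by more than a constant. It remains open to extend the lower bounds to arbitrary encodings, to handle a different latency for each client, and to attain the same counts with one block of optimizer state.

## Appendix A: Theoretical Analysis

We work with $F/\mu=\sum_i\phi_i+\frac12\|\cdot\|^2$ and write
$$\kappa_i=\frac{L_i}{N\mu},\qquad \chi_b=\frac{\ell_b}\mu,\qquad \kappa=\frac L\mu .$$
For a differentiable convex $\psi$, let $D_\psi(u,v)=\psi(u)-\psi(v)-\langle\nabla\psi(v),u-v\rangle$.

### A.1 Additional discussion of Assumption 5.1

If $0\preceq\nabla^2f_i\preceq H_i$ everywhere and $\bar H=\frac1N\sum_iH_i$, one can take $L_i=\|H_i\|$, $\ell_b=\|\bar H_{bb}\|$ and $L=\|\bar H\|$. If each $f_i$ is $\ell_{ib}$-smooth along block $b$, one can take $\ell_b=\frac1N\sum_i\ell_{ib}$.

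The smallest valid constants satisfy (2). A convex summand of an $L$-smooth sum of convex functions is $L$-smooth, so $L_i/N\le L$. The bounds $\ell_b\le L\le\frac1N\sum_iL_i$ are immediate.

For $L\le\sum_b\ell_b$, write a displacement $u$ as the convex combination of the single-block displacements $[u]_b/a_b$, with weights $a_b=\ell_b/\sum_{b'}\ell_{b'}$. Then apply convexity and block smoothness. The same argument shows that the class in Theorem 5.8 admits $L_i=L=B\ell$ and $\ell_b=\ell$. The upper bound in that theorem therefore follows from Corollary 5.4.

### A.2 Proof of Theorem 5.3

**Centering.** Subtract $\theta_*$ from $x,\tilde x,s,v_i,\tilde v_i$, and subtract $\nabla\phi_i(\theta_*)$ from $y_i,g_i$. The weights of $M_p$ sum to $1-h$, and $\theta_*+\sum_i\nabla\phi_i(\theta_*)=0$. Hence Algorithm 1 keeps its form, with $\phi_i$ replaced by $\psi_i(v)=D_{\phi_i}(\theta_*+v,\theta_*)$. Write $D_i=D_{\psi_i}$. The parameters satisfy
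$$8h\le p_i,q_b\le1,\qquad h^2\kappa\le\frac1{64},\qquad h^2\kappa_i\le\frac{p_i^2}{64},\qquad h^2\chi_b\le\frac{q_b^2}{64}. \tag{3}$$

Put $Y^t=\sum_i\nabla\psi_i(v_i^t)$, $g^t=\sum_ig_i^t$ and $\Delta^t=x^t-x^{t-1}$. Define
$$A^t=\sum_iD_i(v_i^{t-1},v_i^t),\qquad \tilde A^t=\sum_ip_iD_i(\tilde v_i^{t-1},v_i^t),$$
$$C^t=\|\Delta^t\|^2,\qquad \tilde C^t=\sum_bq_b\|[x^t-\tilde x^{t-1}]_b\|^2,$$
with $\Delta^0=0$ and $\tilde C^0=0$. The energy is
$$W^t=\sum_i\Big[\Big(1-\frac{p_i}4\Big)\psi_i(v_i^t)+\frac14\psi_i(\tilde v_i^t)\Big]+\frac12\sum_b\Big[\Big(1-\frac{q_b}4\Big)\|[x^t]_b\|^2+\frac14\|[\tilde x^t]_b\|^2\Big].$$

Apply Lemma B.1 to each client, and to each block with $\psi=\frac12\|\cdot\|^2$. Summing gives
$$\mathbb EW^{t+1}\le\mathbb E\Big[\Big(1-\frac h2\Big)W^t+h\langle Y^{t+1},s^t\rangle-h\langle x^{t+1},g^{t+1}\rangle-\frac{A^{t+1}}2-\frac{\tilde A^{t+1}}8-\frac{C^{t+1}}4-\frac{\tilde C^{t+1}}{16}\Big]. \tag{4}$$

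**Block sampling.** For $t\ge1$, condition on everything before the block coins of round $t-1$. Then $s^t=x^t+\Delta^t+e$, where the blocks of $e$ are independent and centered, with
$$\mathbb E\|[e]_b\|^2\le\|[\Delta^t+x^t-\tilde x^{t-1}]_b\|^2/q_b .$$
Every $v_i^{t+1}$ equals a fixed vector plus the common shift $he$.

Let $Y^{(b)}$ be the value of $Y^{t+1}$ with $[e]_b$ replaced by zero. It is independent of $[e]_b$. By Assumption 5.1,
$$\mathbb E\langle[Y^{t+1}]_b,[e]_b\rangle=\mathbb E\langle[Y^{t+1}-Y^{(b)}]_b,[e]_b\rangle\le h\chi_b\,\mathbb E\|[e]_b\|^2 .$$
Summing over $b$ and using (3),
$$h\,\mathbb E\langle Y^{t+1},s^t\rangle\le h\,\mathbb E\langle Y^{t+1},x^t+\Delta^t\rangle+\frac1{32}\mathbb E[C^t+\tilde C^t]. \tag{5}$$
This also holds for $t=0$, since $s^0=x^0$.

**Client sampling.** Condition on everything before the client coins of round $t$. The vectors $g_i^{t+1}$ are then independent, with means $\nabla\psi_i(v_i^{t+1})$. Moreover, $x^{t+1}$ is a fixed vector minus $hg^{t+1}$. Therefore
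$$-h\,\mathbb E\langle x^{t+1},g^{t+1}\rangle=-h\,\mathbb E\langle x^{t+1},Y^{t+1}\rangle+h^2\,\mathbb E\|g^{t+1}-Y^{t+1}\|^2 .$$

Let $\nu=\sigma/(N\mu)$. The conditional variance of $g_i^{t+1}$ is at most $(\|\nabla\psi_i(v_i^{t+1})-y_i^t\|^2+\nu^2)/p_i$. By induction on $t$, we have $\mathbb E\|y_i^t-\nabla\psi_i(\tilde v_i^t)\|^2\le\nu^2$. Lemma B.2 now gives
$$\mathbb E\|g^{t+1}-Y^{t+1}\|^2\le\sum_i\frac{4\kappa_i\,\mathbb ED_i(\tilde v_i^t,v_i^{t+1})+3\nu^2}{p_i}.$$
With $V=3h^2\nu^2\sum_i1/p_i$, it follows from (3) that
$$-h\,\mathbb E\langle x^{t+1},g^{t+1}\rangle\le-h\,\mathbb E\langle x^{t+1},Y^{t+1}\rangle+\frac1{16}\mathbb E\tilde A^{t+1}+V. \tag{6}$$

**Extrapolation.** The inner products on the right of (5) and (6) add up to
$$h\langle Y^{t+1},\Delta^t-\Delta^{t+1}\rangle=h\langle Y^t,\Delta^t\rangle-h\langle Y^{t+1},\Delta^{t+1}\rangle+h\langle Y^{t+1}-Y^t,\Delta^t\rangle .$$
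By Lemma B.2 and (3), the last term is at most
$$h\sqrt{2\kappa A^{t+1}C^t}\le\frac12A^{t+1}+\frac1{64}C^t .$$
Define $\Psi^t=W^t+h\langle Y^t,\Delta^t\rangle+\frac14C^t+\frac1{16}\tilde C^t$. Substituting these bounds into (4) gives
$$\mathbb E\Psi^{t+1}\le\mathbb E\Big[\Big(1-\frac h2\Big)W^t+h\langle Y^t,\Delta^t\rangle+\frac3{64}C^t+\frac1{32}\tilde C^t\Big]+V. \tag{7}$$

**Contraction.** Lemma B.2 also gives $\|Y^t\|^2\le2\kappa\sum_i\psi_i(v_i^t)\le\frac83\kappa W^t$. Hence
$$|h\langle Y^t,\Delta^t\rangle|\le\sqrt{W^tC^t/24}\le\frac12W^t+\frac1{48}C^t. \tag{8}$$
Since $h\le1/8$, subtracting the bracket in (7) from $(1-h/4)\Psi^t$ leaves at least
$$\frac h4\big(W^t-h\langle Y^t,\Delta^t\rangle\big)+\frac18C^t,$$
which is nonnegative by (8). Thus $\mathbb E\Psi^{t+1}\le(1-h/4)\mathbb E\Psi^t+V$, and
$$\mathbb E\Psi^T\le e^{-T/(32\omega)}\Psi^0+\frac{4V}h=e^{-T/(32\omega)}\Psi^0+\frac32\nu^2\sum_i\frac1{r_i}.$$
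Finally, $\Psi^0=W^0=\mathcal F/\mu$, and (8) gives $\Psi^T\ge\frac12W^T\ge\frac1{16}\|\tilde x^T\|^2$. Undoing the centering proves the theorem. ∎

### A.3 Proof of Theorem 5.6

Assume $Z>0$. We call each pair, each client and the round count a *resource*. A resource $a$ has a price $w_a$, a usage $m_a$ and a condition number $k_a$. For the three kinds, the usages are $m_{ib}$, $n_i$ and $R$, and the condition numbers are $\min\{\kappa_i,\chi_b\}$, $\kappa_i$ and $\kappa$. Then $Z=\sum_aw_a\sqrt{k_a}$.

For each resource of positive price, place a chain from Lemma B.3 on its own coordinates. Take $\gamma=k_a/6$, and choose $\alpha$ so that the gap is $\Gamma_a=w_a\sqrt{k_a}$. Then $\mathcal F/\mu=Z$. Since the chains use disjoint coordinates, Assumption 5.1 can be checked for each separately. We arrange that the server never holds an index above $2m_a$ in chain $a$.

*Pair $(i,b)$.* Put the chain in block $b$. Give its even terms to client $i$, and its odd terms to another client $i'$ with $\kappa_{i'}\ge\kappa_i$. All Hessians have norm at most $4\gamma\le\min\{\kappa_i,\chi_b\}$.

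After $m$ uploads on $(i,b)$ have been sent, client $i$ holds only indices up to $2m+1$, and all other parties only indices up to $2m$. This follows by induction, because even terms do not link $2m+1$ to $2m+2$, and odd terms do not link $2m$ to $2m+1$.

For the other two kinds, spread the chain over all blocks. Let $\chi=\sum_b\chi_b\ge\kappa$ and put $z_j=\sum_b\sqrt{\chi_b/\chi}\,\theta_{j,b}$, where $\theta_{j,b}$ is a coordinate of block $b$ with index $j$. This map has orthonormal rows. The gap is therefore unchanged, and the minimizer has squared norm $(z_j^*)^2$ on index $j$. The total Hessian has norm at most $4\gamma\le\kappa$, and its diagonal block $b$ has norm at most $4\gamma\chi_b/\chi\le\chi_b$.

*Client $i$.* Give the whole chain to client $i$, which is allowed since $4\gamma\le\kappa_i$. Each of its gradient evaluations raises the largest index held anywhere by at most one. Nothing else raises it.

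*Rounds.* No $\kappa_i$ exceeds half of $\sum_j\kappa_j$, so the clients can be split into two groups that each carry at least a third of this sum. One group shares the even terms and the other the odd terms, in proportion to $\kappa_i$. By (2), client $i$ has Hessian norm at most $6\gamma\kappa_i/\sum_j\kappa_j\le\kappa_i$.

A client that has downloaded only indices up to $k$ holds only indices up to $k+1$. So for $k\ge1$, the first upload to bring the server an index at least $k+1$ follows the first to bring an index at least $k$. The server's largest index is thus at most $R$.

By Lemma B.3 and $4\sqrt6<10$, an $\epsilon$-solution satisfies
$$\epsilon Z\ge\mathbb E\|\hat\theta-\theta_*\|^2\ge\sum_aw_a\sqrt{k_a}\,\Big(\mathbb Ee^{-10m_a/\sqrt{k_a}}-\epsilon\Big)\ge Z\Big(e^{-10\,\mathbb E[\mathrm{cost}]/Z}-\epsilon\Big).$$
The last step is Jensen's inequality with weights $w_a\sqrt{k_a}/Z$. Rearranging proves the theorem. ∎

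### A.4 Proof of the lower bound in Theorem 5.8

We replace the chain by a tree. Many weak links then act as one strong link, while progress along most branches requires messages on many pairs.

**Construction.** Let $n=\min\{\lfloor N/2\rfloor,B\}$ and $\gamma=n\ell/(2N\mu)$. Since $n\ge\min\{N,B\}/3$, we have $\gamma\ge\bar\kappa/6$. Take $\lambda$, $J$ and $\Gamma$ from Lemma B.3 with $\alpha=1$.

Fix disjoint sets $I_0,I_1$ of $n$ clients each, and a set $S$ of $n$ blocks. The coordinates are indexed by words $\pi$ of length $0\le j<J$ whose $k$-th letter lies in $I_{k\bmod2}\times S$. A word belongs to the block named in its last letter. The empty word belongs to any block in $S$.

One client in $I_0$ holds the term $-\theta_\varnothing$. For each word $\pi$ of length $j$, each client $i\in I_{(j+1)\bmod2}$ holds
$$\frac{\gamma}{2n}\Big(\theta_\pi-\sum_{b\in S}\theta_{\pi(i,b)}\Big)^2\quad\text{if }j<J-1,\qquad \frac{\gamma(1-\lambda)}{2n}\theta_\pi^2\quad\text{if }j=J-1 .$$
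Let $\phi_i$ be the sum of client $i$'s terms. These terms have disjoint supports, and each has at most two coordinates in any block. So $\phi_i$ is $2\gamma/n$-smooth along each block, and $f_i=N\mu\phi_i$ is $\ell$-smooth along each block.

**The minimizer.** At any node, one may permute the clients labeling its children, or the blocks under one client, carrying the subtrees along. These maps preserve the total objective and act transitively on each level. The unique minimizer is therefore constant on levels.

There are $n^{2j}$ words of length $j$. Substituting $\theta_\pi=n^{-j}z_{j+1}$ turns the objective into exactly that of Lemma B.3. Thus level $j$ carries squared norm $(z_{j+1}^*)^2$, spread evenly over its words.

**What the server can hold.** List the uploads on $(I_0\cup I_1)\times S$ in order of arrival, and let $m$ be their number. We claim that every word held by the server is a subsequence of this list of pairs.

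Let $\pi'=\pi(i,b)$, and consider the first upload that brings the server a coordinate of the subtree rooted at $\pi'$. Its sender has downloaded nothing from that subtree. Because a client's terms have disjoint supports, it acquires a non-root coordinate by computation only through a term that meets its downloads.

The only term linking the subtree to the outside is client $i$'s term at $\pi$, and it meets the subtree only in $\pi'$. So the upload is on the pair $(i,b)$. Moreover, client $i$ has already downloaded a coordinate of that term, which lies in the subtree rooted at $\pi$. The server therefore reached the latter subtree strictly earlier. Induction along the word proves the claim.

The list has at most $\binom mj\le(em/j)^j$ subsequences of length $j$. For $j\ge k:=\lfloor6m/n^2\rfloor+1$, this is at most $n^{2j}/2$. The server misses at least half of every such level. By Lemma B.3, its squared error on the tree is at least
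$$\frac\Gamma2\Big(\exp\Big(-\frac2{\sqrt\gamma}\Big(1+\frac{6m}{n^2}\Big)\Big)-\epsilon\Big).$$

**Covering the pairs.** Form $\lfloor N/(2n)\rfloor$ disjoint groups of $2n$ clients and $\lfloor B/n\rfloor$ disjoint groups of $n$ blocks. Build one tree, on its own coordinates, for each combination of groups. This gives at least $NB/(8n^2)$ trees with disjoint sets of pairs, and leaves block smoothness unchanged.

Let $U$ be the expected total number of uploads. Averaging the error bound over the trees and applying Jensen's inequality gives
$$3\epsilon\ge\exp\Big(-\frac2{\sqrt\gamma}\Big(1+\frac{48U}{NB}\Big)\Big),\qquad\text{so}\qquad 1+\frac{48U}{NB}\ge\frac{\sqrt{\bar\kappa}}5\log\frac1{3\epsilon}.$$
The last expression is at least 2 under the hypotheses, so $48U/(NB)$ is at least half of it. This is the stated bound. ∎

### A.5 Proof of Corollary 5.9

We use the standard proximal point reduction. Given $\theta_k$, send it to all clients and run PairBlock from $\theta_k$ on $F_k=f+\rho\|\cdot-\theta_k\|^2$. The client losses are $f_i+\frac\rho2\|\cdot-\theta_k\|^2$, and the ridge term has $\mu=\rho$ and center $\theta_k$. Assumption 5.1 holds with constants at most $L_i+\rho$, $\ell_b+\rho$ and $L+\rho$.

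Take $\epsilon=\rho^2/(L+2\rho)^2$, call the output $\theta_{k+1}$, and let $\mathcal F_k=f(\theta_k)-\min F_k$. Since $F_k$ is $(L+2\rho)$-smooth, conditionally on $\theta_k$ we have
$$\mathbb EF_k(\theta_{k+1})-\min F_k\le\mathcal F_k/4,\qquad \mathbb E\|\nabla F_k(\theta_{k+1})\|^2\le\rho\mathcal F_k .$$
Put $d_k=\mathbb E\|\theta_{k+1}-\theta_k\|^2$. The first bound gives $f(\theta_k)-\mathbb Ef(\theta_{k+1})\ge\frac34\mathcal F_k+\rho d_k$. The second then gives
$$\mathbb E\|\nabla f(\theta_{k+1})\|^2\le2\rho\mathcal F_k+8\rho^2d_k\le8\rho\big(f(\theta_k)-\mathbb Ef(\theta_{k+1})\big).$$
Sum over $\lceil8\rho\mathcal F/\delta^2\rceil$ runs and return one of their outputs uniformly at random. Corollary 5.4 bounds the messages of each run. ∎

## Appendix B: Supporting Lemmas

**Lemma B.1.** Let $\psi\ge0$ be convex and differentiable with $\psi(0)=0$, and let $8h\le p\le1$. Put $z^+=M_p(z,\tilde z)+hu$. Let $\tilde z^+$ equal $z^+$ with probability $p$, and $\tilde z$ otherwise. Then $W(z,\tilde z)=(1-\frac p4)\psi(z)+\frac14\psi(\tilde z)$ satisfies
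$$\mathbb EW(z^+,\tilde z^+)\le\Big(1-\frac h2\Big)W(z,\tilde z)+h\langle\nabla\psi(z^+),u\rangle-\frac12D_\psi(z,z^+)-\frac p8D_\psi(\tilde z,z^+).$$

*Proof.* Let $a=1-(p+3h)/4\ge1/2$ and $\beta=(p-h)/4\ge p/8$, so that $a+\beta+h=1$. Expand $\psi$ around $z^+$ at the points $z,\tilde z,0$, and average with weights $a,\beta,h$. Dropping $hD_\psi(0,z^+)\ge0$ gives
$$\psi(z^+)\le a\psi(z)+\beta\psi(\tilde z)+h\langle\nabla\psi(z^+),u\rangle-aD_\psi(z,z^+)-\beta D_\psi(\tilde z,z^+).$$
Also, $\mathbb EW(z^+,\tilde z^+)=\psi(z^+)+\frac{1-p}4\psi(\tilde z)$. The claim follows from $a\le(1-\frac h2)(1-\frac p4)$ and $\beta+\frac{1-p}4=\frac{1-h}4$. ∎

**Lemma B.2.** Under Assumption 5.1 and in the notation of Appendix A.2, all points $v_i,v_i'$ satisfy
$$\|\nabla\psi_i(v_i)-\nabla\psi_i(v_i')\|^2\le2\kappa_iD_i(v_i,v_i'),$$
$$\Big\|\sum_i\big(\nabla\psi_i(v_i)-\nabla\psi_i(v_i')\big)\Big\|^2\le2\kappa\sum_iD_i(v_i,v_i').$$

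*Proof.* A nonnegative function $H$ with a $k$-Lipschitz gradient satisfies $\|\nabla H(0)\|^2\le2kH(0)$, as one gradient step shows. Apply this to $H(u)=D_i(v_i+u,v_i')$ with $k=\kappa_i$, and to the sum of these functions with $k=\kappa$. ∎

**Lemma B.3.** Let $\gamma,\alpha,\epsilon>0$. Let $\lambda\in(0,1)$ solve $\gamma(1-\lambda)^2=\lambda$, and choose $J\ge2$ with $\lambda^{2J}\le\epsilon$. The *chain* on $\mathbb R^J$ has the terms
$$P_0=-\alpha z_1,\qquad P_j=\frac\gamma2(z_j-z_{j+1})^2\quad(1\le j<J),\qquad P_J=\frac{\gamma(1-\lambda)}2z_J^2 .$$
The sum of the even terms and the sum of the odd terms each have Hessian norm at most $2\gamma$. The function $\sum_jP_j+\frac12\|z\|^2$ has minimizer $z_j^*=\alpha(1-\lambda)\lambda^{j-1}$, and its gap at zero is $\Gamma=\alpha^2(1-\lambda)/2$. For every integer $k\ge0$,
$$\sum_{j>k}(z_j^*)^2\ge\Gamma\big(e^{-2k/\sqrt\gamma}-\epsilon\big).$$

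*Proof.* Terms of equal parity have disjoint supports, which gives the Hessian bound. At $z^*$, the first partial derivative is $\alpha(\gamma(1-\lambda)^2-\lambda)=0$. The others are $z_j^*(1-\gamma(1-\lambda)^2/\lambda)=0$. The gap is $\alpha z_1^*/2$.

For $k\le J$, the tail sum equals
$$\alpha^2\frac{1-\lambda}{1+\lambda}(\lambda^{2k}-\lambda^{2J})\ge\Gamma(\lambda^{2k}-\epsilon).$$
For $k>J$, the right side is negative, so it remains a lower bound. Finally, $\log(1/\lambda)\le(1-\lambda)/\sqrt\lambda=1/\sqrt\gamma$. ∎
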